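# A UNIVERSAL SOBOLEV EXPONENT FOR CONTINUOUS MAPS WITH SURJECTIVE APPROXIMATE JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a continuous map from $\mathbb R^n$ to $\mathbb R^m$, $m\ge2$, which satisfies the hypotheses of the Jeyakumar–Luc convex interior mapping theorem at a point is of class $W^{1,p}$ near that point, with $p>1$ depending on $n$ alone. The same exponent serves for gradients in every closed pointed convex cone whose nonzero elements are surjective $m\times n$ matrices, $m\ge2$. It cannot be chosen independently of $n$. The method also bounds the volume of nearly feasible sets under a surjectivity condition on coordinatewise partial approximate Jacobians. It shows further that 2-comparable subsets of $\{1,\dots,N\}^3$ have $O(N^{2-\epsilon})$ elements for some $\epsilon>0$, which answers a question of Gowers and Long.

## 1. Introduction

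Multiplier rules for equality constraints rest on interior mapping theorems. Pourciau [14] proved such a theorem for Lipschitz maps. Jeyakumar and Luc [10] extended it to continuous maps by means of unbounded approximate Jacobians [9]. They assume that an approximate Jacobian map $\partial f$ is upper semicontinuous at $a$ and that all matrices of
$$\overline{co}\,\partial f(a)\cup co[(\partial f(a))_\infty\setminus\{0\}]$$
are surjective on a given convex set. This raises the question of how far beyond Lipschitz maps the theory reaches. For $m=1$ it includes maps with singular derivatives, such as the sum of the identity and the Cantor function. For $m\ge2$ the question amounts to the regularity of maps whose derivative lies in a convex cone of surjective matrices.

If $m=n$, these maps have bounded distortion. The determinant then gives the integrability exponent $n$ for every cone, and Gehring's lemma [6] adds a gain that depends on the cone. If $m<n$, much less is known. Alberti's rank-one theorem [1], generalized by De Philippis and Rindler [5], gives $W^{1,1}$. Higher integrability was proved in [3] for cones sufficiently close to a subspace without rank-one matrices; see also [2]. Serre [15] and Guerra, Raiţă and Schrecker [8] obtained sharp exponents for special cones, for the divergence, the curl and other operators. It is shown in [8] that the best exponent depends on the cone, and Conjecture 1.1 of [8] assigns a critical exponent in $[1,\infty]$ to each open convex cone avoiding the wave cone. These results do not exclude that the gain of integrability disappears as a cone approaches the rank-one matrices.

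Our aim is to prove that this does not happen for cones of surjective matrices. *There is $p(n)>1$ such that every map covered by the theorem of Jeyakumar and Luc, with $m\ge2$, is of class $W^{1,p(n)}$ near $a$.* The exponent is the same for all approximate Jacobians, however badly conditioned. We do not determine its best value. We show that it is at most $3/2$ for $n=3$ and must tend to $1$ as $n\to\infty$.

The proof is a stopping time argument on ellipsoids whose shape follows the mean of the derivative. The characteristic function of the cone pays for each change of shape. The resulting uniformity also has combinatorial content. Loh [12] asked how long a 2-increasing sequence in $\{1,\dots,N\}^3$ can be, and obtained $o(N^2)$ from the triangle removal lemma. Gowers and Long [7] proved the bound $N^{2-\epsilon}$ and asked whether a power saving holds for the larger class of 2-comparable sets. We show that it does.

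The paper is arranged as follows. Section 2 collects facts on approximate Jacobians and convex cones. Section 3 proves a general reverse Hölder inequality. Section 4 contains the regularity theorem and an example. Section 5 treats partial approximate Jacobians and 2-comparable sets. Section 6 draws a consequence for the multiplier rule.

## 2. Approximate Jacobians and Convex Cones

Throughout, $n\ge2$ and $B$ is the closed unit ball. Matrices carry the operator norm. We write $|P|$ for the Lebesgue measure of a set $P$, $[g]_P$ for the mean of $g$ over $P$, and $tP$ for the concentric dilate of an ellipsoid or a cube.

Let $f:\mathbb R^n\to\mathbb R^m$ be continuous. A closed set $\partial f(x)$ of $m\times n$ matrices is an *approximate Jacobian* of $f$ at $x$ if
$$\limsup_{t\downarrow0}\frac{\langle v,f(x+t\sigma)-f(x)\rangle}{t}\le\sup_{M\in\partial f(x)}\langle v,M\sigma\rangle\qquad(v\in\mathbb R^m,\ \sigma\in\mathbb R^n).$$
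Applying this definition to the variable $x_j$ alone gives a *partial approximate Jacobian* $\partial_jf(x)\subseteq\mathbb R^m$.

Suppose that $\langle v,M\sigma\rangle\ge c$ for all $x$ in an open set $U$ and all $M\in\partial f(x)$. The definition, used with $-v$, and Dini's monotonicity criterion show that $t\mapsto\langle v,f(x+t\sigma)\rangle-ct$ is nondecreasing on segments in $U$. We then say that $\langle v,f\rangle$ *increases at rate $c$ along $\sigma$*.

A set-valued map $G$ is *upper semicontinuous* at $a$ if, for each $\epsilon>0$, the set $G(x)$ lies in the $\epsilon$-neighborhood of $G(a)$ for all $x$ near $a$. The recession cone $A_\infty$ of a set $A$ consists of the limits of sequences $t_ia_i$ with $a_i\in A$ and $t_i\downarrow0$. We put
$$\widehat A:=\overline{co}\,A\cup co[A_\infty\setminus\{0\}].$$

**Lemma 2.1.** *Let $G$ be upper semicontinuous at $a$, with nonempty closed sets of $m\times k$ matrices as values. Suppose that $M^Tv\ne0$ for all $M\in\widehat{G(a)}$. Then there are a unit vector $\sigma\in\mathbb R^k$, a number $c>0$ and a neighborhood $U$ of $a$ such that*
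$$\langle v',M\sigma'\rangle\ge c\quad\text{for } x\in U,\ M\in G(x),\ |v'-v|\le c,\ |\sigma'-\sigma|\le c.$$

*Proof.* Let $\Omega$ be the closure of $\{M/(1+|M|):M\in G(a)\}$. Each of its elements is a positive multiple of an element of $G(a)$ or a nonzero recession direction. The set $\overline{co}\,G(a)$ is invariant under addition of recession directions. Hence every element of the compact set $co\,\Omega$ is a positive multiple of an element of $\widehat{G(a)}$.

Separating $0$ from $\{N^Tv:N\in co\,\Omega\}$, we find a unit vector $\sigma$ and $c_0>0$ with $\langle v,M\sigma\rangle\ge2c_0(1+|M|)$ on $G(a)$. For $x$ near $a$ this gives $\langle v,M\sigma\rangle\ge c_0(1+|M|)$ on $G(x)$, and the assertion follows for small $c$. $\square$

Next let $E$ be a real vector space of dimension $d\ge2$. Let $\Gamma\subseteq E^*$ be a *proper* cone, that is, a closed convex pointed cone with nonempty interior. Put
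$$K:=\{M\in E:w(M)>0\text{ for all }w\in\Gamma\setminus\{0\}\}.$$
For $M\in K$, the set $\Gamma_M:=\{w\in\Gamma:w(M)=1\}$ is a convex body of dimension $d-1$. Let $\ell_M$ be its centroid, and define
$$|N|_M:=\max_{w\in\Gamma_M}|w(N)|,\qquad\mu_M(N):=\min_{w\in\Gamma_M}w(N).$$
A nonnegative affine function on $\Gamma_M$ is at most $d$ times its value at the centroid. Thus
$$0<\mu_M(N)\le\ell_M(N)\le|N|_M\le d\,\ell_M(N)\qquad(N\in K).\tag{2.1}$$
We shall use the positively homogeneous function
$$\varphi(M):=\operatorname{vol}\{w\in\Gamma:w(M)\le1\}^{-1/d}.$$
Up to a constant it is a power of the Koszul–Vinberg characteristic function [17].

**Lemma 2.2.** *The function $\varphi$ is continuous on $K$. For $M,N\in K$,*
$$\varphi(N)\le|N|_M\,\varphi(M),\qquad\varphi(N)\le2\,\mu_M(N)^{1/d}\,|N|_M^{1-1/d}\,\varphi(M).$$

*Proof.* Integration along rays shows that $(\varphi(M)/\varphi(N))^d$ is the mean of $w(N)^{-d}$ over $\Gamma_M$. This gives continuity and the first inequality.

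Write $\mu=\mu_M(N)=w_0(N)$ with $w_0\in\Gamma_M$, and $\beta=|N|_M$. The subset $w_0+(\mu/\beta)(\Gamma_M-w_0)$ of $\Gamma_M$ has relative measure $(\mu/\beta)^{d-1}$, and $w(N)\le2\mu$ on it. The mean is therefore at least $2^{-d}\mu^{-1}\beta^{1-d}$. $\square$

## 3. A Generalized Reverse Hölder Inequality

For two norms $\alpha,\alpha'$ on $\mathbb R^n$ let
$$\Delta(\alpha,\alpha'):=\max_{\eta\neq0}\frac{\alpha(\eta)}{\alpha'(\eta)}\cdot\max_{\eta\neq0}\frac{\alpha'(\eta)}{\alpha(\eta)}.$$
This quantity is unchanged when either norm is multiplied by a constant, and $\log\Delta$ satisfies the triangle inequality. If $W(\eta)=\sum_\gamma\eta^\gamma w_\gamma$ is a polynomial with coefficients in $E^*$, we write $W(D)u=\sum_\gamma\partial^\gamma w_\gamma(u)$.

Let $U\subseteq\mathbb R^n$ be open and let $\kappa\ge1$. We call a smooth map $u:U\to K$ *$\kappa$-elliptic* if there are norms $\|\cdot\|_M$ on $\mathbb R^n$, one for each $M\in K$, with the following properties.

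**(A1)** For all $M,N\in K$, $\ \Delta(\|\cdot\|_M,\|\cdot\|_N)\le(|N|_M/\mu_M(N))^\kappa$.

**(A2)** For each $M\in K$ and $\xi\neq0$ there is a homogeneous quadratic polynomial $W:\mathbb R^n\to E^*$ such that $W(D)u=0$ and
$$W(\xi)(M)\ge\|\xi\|_M^2,\qquad|W(\eta)(N)|\le\kappa\|\eta\|_M^2|N|_M\quad(\eta\in\mathbb R^n,\ N\in E).$$

For an ellipsoid $P=x_0+T(B)$ with $2P\subseteq U$ put
$$h_P(\eta):=|T^T\eta|,\qquad M_P:=[u]_{2P},\qquad e(P):=\Delta(h_P,\|\cdot\|_{M_P}).$$
All these notions are invariant under affine changes of the variable $x$, with $\eta$ transformed as a covector.

The first lemma says that a solution of an elliptic equation cannot concentrate while its direction stays nearly constant. The splitting into a fixed direction and an error follows De Philippis and Rindler [5]. Here the error is small only after averaging over stopping cubes.

**Lemma 3.1.** *Let $E$ be normed, and let $b\ge1$, $A\ge4^n$ and $0<\tau\le1$. Let $\omega_0\in E$, and let $V:\mathbb R^n\to E^*$ be a homogeneous quartic polynomial, with*
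$$|\omega_0|\le b,\qquad|V(\eta)|\le b|\eta|^4,\qquad V(\eta)(\omega_0)\ge|\eta|^4/b.$$
*On a cube $R$ of side $1$, let $\rho\ge0$ and $\omega:R\to E$ be continuous, and put $\nu=\rho\,dx$. Assume that*

i) *$\nu(R)\le b$, $|\omega|\le b$, and $V(D)(\rho\omega)=0$ in the interior of $R$;*

ii) *$\mathcal Q$ is a family of disjoint subcubes with $A\le[\rho]_Q\le2^nA$, and $\rho\le A$ almost everywhere outside their union $\Omega$;*

iii) *$\nu(R\setminus\Omega)+\int_R|\omega^+-\omega_0|^2d\nu\le\tau$, where $\omega^+$ equals the $\nu$-mean of $\omega$ on each $Q\in\mathcal Q$ and equals $\omega$ outside $\Omega$.*

*Then every ball $B'$ of radius at least $1/b$ with $2B'\subseteq R$ satisfies*
$$\nu(B')\le C\big(A^{-1/(4n)}+(A\tau)^{1/2}\big),\qquad C=C(n,d,b).$$

*Proof.* Put $T=A^{1/(2n)}\ge2$ and $O=\bigcup_{Q\in\mathcal Q}TQ$. Since $\sum|Q|\le b/A$, we have $|O|\le bA^{-1/2}$. Let $\mathcal L(\eta)=V(\eta)(\omega_0)$ and
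$$\psi=(1+\mathcal L(D))^{-1}1_O .$$
For $|\gamma|\le4$ the functions $\eta^\gamma/(1+\mathcal L(\eta))$ are symbols of order zero, with bounds depending only on $n$ and $b$. Such symbols define bounded operators on $L^q$, $1<q<\infty$. Their kernels are smooth away from $0$, decay rapidly, and have gradients bounded by $C|x|^{-n-1}$ [16, Chapter VI]. With the Sobolev embedding we obtain
$$\|\psi\|_{C^3}\le C\|\psi\|_{W^{4,2n}}\le C|O|^{1/(2n)}\le CT^{-1/2}.\tag{3.1}$$

For $|\gamma|=4$ the symbol vanishes at $0$, so the operator annihilates constants. We may then compute $\partial^\gamma\psi$ from $1_O-1$, which vanishes on each $TQ$. If $Q$ has side $s$, the kernel estimate gives $|\nabla\partial^\gamma\psi|\le C/(Ts)$ on $Q$. Hence $\operatorname{osc}_Q\partial^\gamma\psi\le C/T$. Together with (3.1), this gives $\sup_Q|\partial^\gamma\psi|\le Cs^{-1/2}$.

Choose $\chi\in C_c^\infty(\operatorname{int}2B')$ with $0\le\chi\le1$, $\chi=1$ on $B'$ and $\|\chi\|_{C^4}\le C$. Put $F=\chi V(D)\psi$, a function with values in $E^*$. Since $s^{1/2}\le C/T$, we have $\operatorname{osc}_QF\le C/T$ for every $Q\in\mathcal Q$. Also $\int|F|^2dx\le C$. By ii) these two facts imply $\int|F|^2d\nu\le CA$.

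We test the equation in i) with $\chi\psi$ and write $\omega=\omega_0+(\omega-\omega_0)$. By (3.1), the terms in which $\chi$ is differentiated contribute $O(T^{-1/2})$. Since $\mathcal L(D)\psi=1_O-\psi$, we find
$$\int_O\chi\,d\nu\le CT^{-1/2}+\Big|\int F(\omega-\omega^+)\,d\nu\Big|+\Big|\int F(\omega^+-\omega_0)\,d\nu\Big|.$$
The function $\omega-\omega^+$ has $\nu$-mean zero on each $Q$ and vanishes outside $\Omega$. The middle term is therefore at most $C/T$. The last term is at most $C(A\tau)^{1/2}$ by the Cauchy–Schwarz inequality. The left side is at least $\nu(B')-\tau$. $\square$

An energy increment argument now shows that, at a suitable height, the means of $u$ lie mostly near the boundary of $K$.

**Lemma 3.2.** *Let $e_0\ge1$ and $0<\epsilon<1$. There is $\Lambda=\Lambda(n,d,\kappa,e_0,\epsilon)$ with the following property. Let $u$ be $\kappa$-elliptic near $2B$ with $e(B)\le e_0$. Put $M=M_B$ and $\rho=\ell_M(u)$. Then there are $\lambda\in[1,\Lambda]$ and at most countably many balls $B_i$ covering $\{x\in B:\rho(x)>\lambda\}$ such that*
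$$2B_i\subseteq2B,\qquad[\rho]_{2B_i}\le\lambda,\qquad\sum_i|B_i|\le\frac{C_0}\lambda,\qquad\sum_i|B_i|\,\mu_M(M_{B_i})\le C_0\epsilon,$$
*where $C_0$ depends only on $n$.*

*Proof.* We give $E$ the norm $|\cdot|_M$ and extend $u$ and $\rho$ by zero outside $2B$. Let $\nu=\rho\,dx$, and let $\omega=u/\rho$ on $2B$. Then $\nu(\mathbb R^n)=|2B|$ and $|\omega|\le d$. Below, $C_n$ denotes constants depending only on $n$. We shall choose a large number $A$ and then a small number $\tau\le\epsilon^2$.

Fix $3^n$ dyadic grids such that each ball of radius $r$ lies in a cube of one of them with side at most $C_nr$ (see [11]).

*Choice of the height.* For a given grid and $t>0$, let $\mathcal Q(t)$ be the family of maximal cubes with $[\rho]_Q>t$, and let $\Omega(t)$ be their union. On these cubes $[\rho]_Q\le2^nt$, and $\rho\le t$ almost everywhere outside $\Omega(t)$. Let $\omega_t$ be the $\nu$-mean of $\omega$ on each cube of $\mathcal Q(t)$, and $\omega_t=\omega$ elsewhere.

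As $t$ increases, the sets $\Omega(t)$ decrease and the functions $\omega_t$ form a bounded martingale with respect to $\nu$. Define
$$G_\lambda=|\omega_{A\lambda}-\omega_{\lambda/A}|^2+1_{\Omega(\lambda/A)\setminus\Omega(A\lambda)}.$$
The norm of $E$ is within a factor $\sqrt d$ of a Euclidean norm. Orthogonality of martingale differences therefore bounds the sum of $\int G_\lambda\,d\nu$ over all grids and all $\lambda=A,A^3,A^5,\dots$ by a constant depending on $n$ and $d$. Hence one of these heights, bounded by a number $\Lambda(n,d,A,\tau)$, satisfies
$$\sum_{\text{grids}}\int G_\lambda\,d\nu\le\tau^2.\tag{3.2}$$

*Choice of the balls.* For $x\in B$ with $\rho(x)>\lambda$, take the largest $r$ with $[\rho]_{B(x,r)}\ge\lambda$. This mean equals $\lambda$, and $r^n\le2^n/A$. Vitali's lemma gives disjoint balls $B_i'=B(x_i,r_i)$ of this kind such that the balls $B_i=5B_i'$ cover all these points. Then $[\rho]_{2B_i}\le\lambda$ and $\sum|B_i|\le C_n/\lambda$.

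Choose a cube $R_i\supseteq2B_i$ of one of the grids with side at most $C_nr_i$. For large $A$ it lies in $2B$. We have $[\rho]_{R_i}\ge\lambda/C_n$. By maximality of $r_i$, every cube containing $R_i$ has mean at most $C_n\lambda$. Thus, for large $A$ and in the grid of $R_i$:

- $R_i$ lies in a cube of $\mathcal Q(\lambda/A)$;
- each cube of $\mathcal Q(A\lambda)$ meeting $R_i$ lies in $R_i$.

Call $i$ *good* if $\int_{R_i}G_\lambda\,d\nu\le\tau\lambda|R_i|$. Applying (3.2) to the maximal remaining cubes in each grid shows that their union has measure at most $\tau/\lambda$. The balls $B_i'$ are disjoint and $\mu_M(M_{B_i})\le\lambda$. So the indices that are not good contribute at most $5^n\tau$ to the last sum in the lemma.

*The good indices.* Let $i$ be good, and let $\omega_0$ be the constant value of $\omega_{\lambda/A}$ on $R_i$. Then $\omega_0\in K$ and $\ell_M(\omega_0)=1$. We claim that
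$$\mu_M(\omega_0)<\epsilon.\tag{3.3}$$

Suppose not. Then $|N|_{\omega_0}\le|N|_M/\epsilon$ for all $N$, and (A1) gives $\Delta(h_B,\|\cdot\|_{\omega_0})\le e_0(d/\epsilon)^\kappa$. Use (A2) at $\omega_0$ and multiply by a constant. For each Euclidean unit vector $\xi$ we obtain a quadratic polynomial $W_\xi$ with
$$W_\xi(D)u=0,\qquad W_\xi(\xi)(\omega_0)\ge1,\qquad|W_\xi(\eta)|\le C|\eta|^2,$$
where $C=C(d,\kappa,e_0,\epsilon)$. The form $q_\xi(\eta)=W_\xi(\eta)(\omega_0)$ is at least $1/2$ on a spherical cap of fixed size about $\xi$. Cover the sphere by a bounded number of these caps, with centers $\xi_j$, and put $V=\sum_jq_{\xi_j}W_{\xi_j}$. Then $V(D)u=0$ and $V(\eta)(\omega_0)\ge|\eta|^4/4$.

Rescale $R_i$ to have side $1$ and divide $\rho$ by $\lambda$. Lemma 3.1 applies to the cubes of $\mathcal Q(A\lambda)$ in $R_i$ and to the ball $B_i'$, with $b=b(n,d,\kappa,e_0,\epsilon)$. Since $[\rho]_{B_i'}=\lambda$, it gives
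$$1/C_n\le C(n,d,b)\big(A^{-1/(4n)}+(A\tau)^{1/2}\big).$$
We fix $A$ and then $\tau$ so that this is false. This proves (3.3).

Finally, $\int_{R_i}u=\int_{R_i}\omega_{A\lambda}\,d\nu$ and $u$ takes values in $K$. Therefore
$$|2B_i|\,\mu_M(M_{B_i})\le\mu_M\Big(\int_{R_i}u\Big)\le\epsilon\,\nu(R_i)+\int_{R_i}|\omega_{A\lambda}-\omega_0|\,d\nu\le C_n(\epsilon+\tau^{1/2})\lambda|B_i|.$$
Summing over the good indices completes the proof. $\square$

We can now prove the inequality on which all later results depend.

**Theorem 3.3.** *There are $p>1$ and $C$, depending only on $n$, $d$ and $\kappa$, such that for every proper cone $\Gamma\subseteq E^*$, every $\kappa$-elliptic map $u:U\to K$ and every ellipsoid $P$ with $2P\subseteq U$,*
$$[\varphi(u)^p]_P\le C\,e(P)^\theta\,\varphi(M_P)^p,\qquad\theta=\frac1{2d\kappa}.$$

*Proof.* Put $\Psi(P)=|P|\,e(P)^\theta\varphi(M_P)^p$, with $p$ to be chosen. Fix an ellipsoid $P_0$ with $2P_0\subseteq U$, and let
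$$H=\sup\Big\{\frac1{\Psi(P)}\int_P\varphi(u)^p\,dx:\ 2P\subseteq2P_0\Big\}.$$
This number is finite, since $co\,u(2P_0)$ is a compact subset of $K$ and $e(P)\ge1$.

Fix $P$ with $2P\subseteq2P_0$ and write $M=M_P$. If $2P_i\subseteq2P$, put $\beta_i=|M_{P_i}|_M$ and $\mu_i=\mu_M(M_{P_i})$. By (A1),
$$e(P_i)\le\Delta(h_{P_i},\|\cdot\|_M)\,(\beta_i/\mu_i)^\kappa .$$
The two inequalities of Lemma 2.2 and the choice of $\theta$ then give
$$\Psi(P_i)\le2\,\varphi(M)^p\,\Delta(h_{P_i},\|\cdot\|_M)^\theta\,\beta_i^{p-1}\,|P_i|\,\mu_i^{1/(2d)}\beta_i^{1-1/(2d)}.\tag{3.4}$$
Fix $t\ge1$ with $2d\,5^n(n/t)^\theta\le1/4$, and let $e_0=t\sqrt n$.

*Case 1: $e(P)>e_0$.* We improve the shape. By John's theorem we may choose coordinates in which $\Delta(h_B,\|\cdot\|_M)\le\sqrt n$ and $P$ is centered at $0$. The semiaxes $a_1\ge\dots\ge a_n$ of $P$ satisfy $t\le a_1/a_n\le\sqrt n\,e(P)$.

Let $P'$ have the same axes and the semiaxes $\frac12\min(a_j,a_1/t)$. Then
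$$2P'\subseteq P,\qquad|P'|\ge(2t)^{-n}|P|,\qquad\Delta(h_{P'},\|\cdot\|_M)\le n\,e(P)/t.$$
Take a maximal set of points $x_i\in P$ for which the sets $x_i+\frac12P'$ are disjoint. The ellipsoids $P_i=x_i+P'$ cover $P$. Their doubles lie in $2P$ and overlap at most $5^n$ times. By (2.1),
$$\sum_i|P_i|\beta_i\le d\,5^n|P|,\qquad\beta_i\le d(2t)^n.$$
Since $\mu_i\le\beta_i$, inequality (3.4) yields
$$\sum_i\Psi(P_i)\le\tfrac14\big(d(2t)^n\big)^{p-1}\Psi(P).$$

*Case 2: $e(P)\le e_0$.* Choose coordinates in which $P=B$. Fix $\epsilon\in(0,1)$ with $2dC_0\epsilon^{1/(2d)}\le|B|/4$, and let $P_i$ be the balls of Lemma 3.2. Then $\beta_i\le d\lambda$ and $\Delta(h_{P_i},\|\cdot\|_M)=e(P)$. By Hölder's inequality,
$$\sum_i|P_i|\,\mu_i^{1/(2d)}\beta_i^{1-1/(2d)}\le dC_0\,\epsilon^{1/(2d)}.$$
Hence (3.4) yields
$$\sum_i\Psi(P_i)\le\tfrac14(d\Lambda)^{p-1}\Psi(P).$$
On the part of $P$ not covered by the $P_i$ we have $\varphi(u)\le d\Lambda\varphi(M)$.

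The numbers $t$ and $\Lambda$ depend only on $n,d,\kappa$. Choose $p>1$ so that $(d(2t)^n)^{p-1}\le2$ and $(d\Lambda)^{p-1}\le2$. In both cases
$$\int_P\varphi(u)^p\le(d\Lambda)^p\Psi(P)+H\sum_i\Psi(P_i)\le\Big((d\Lambda)^p+\frac H2\Big)\Psi(P).$$
Taking the supremum over $P$, we obtain $H\le2(d\Lambda)^p$. $\square$

## 4. A Sobolev Regularity Theorem

For $v\in\mathbb R^2$ and $\sigma\in\mathbb R^n$, let $v\otimes\sigma$ denote the functional $N\mapsto\langle v,N\sigma\rangle$ on $2\times n$ matrices. The next lemma verifies (A1) and (A2) with an absolute constant.

**Lemma 4.1.** *Let $\mathcal R$ be a closed cone of functionals of the form $v\otimes\sigma$. Assume that*

i) *for each $v\ne0$, the set $\{\sigma:v\otimes\sigma\in\mathcal R\}$ is convex and has nonempty interior;*

ii) *$\Gamma=co\,\mathcal R$ is a proper cone.*

*If $g:U\to\mathbb R^2$ is smooth and $Dg$ takes values in $K$, then $Dg$ is $8$-elliptic.*

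*Proof.* For $M\in K$ and $t\in\mathbb R$ put
$$S_t=\{\sigma:(1,t)\otimes\sigma\in\mathcal R\cap\Gamma_M\}.$$
These sets are nonempty and convex, and $t\mapsto S_t$ has closed graph. Since $\Gamma_M$ is bounded, $|\sigma|\le C_M(1+t^2)^{-1/2}$ on $S_t$. By i), the formula
$$\|\eta\|_M=\max\{|\langle\sigma,\eta\rangle|:t\in\mathbb R,\ \sigma\in S_t\}$$
defines a norm. Passing from $M$ to $N$ divides each $\sigma\in S_t$ by a number between $\mu_M(N)$ and $|N|_M$. This proves (A1).

Let $\xi\ne0$ and $s=\|\xi\|_M$. Replacing $\xi$ by $-\xi$ if necessary, choose $\sigma_0\in S_{t_0}$ with $\langle\sigma_0,\xi\rangle=s$. Consider the set of $t\ge t_0$ for which some $\sigma\in S_t$ has $\langle\sigma,\xi\rangle\ge s/2$, and the set defined by the opposite weak inequality. Both are closed and nonempty, and together they cover $[t_0,\infty)$. Hence they meet. By convexity there are $t_2\ge t_0$ and $\sigma_2\in S_{t_2}$ with $\langle\sigma_2,\xi\rangle=s/2$. In the same way there are $t_1\le t_0$ and $\sigma_1\in S_{t_1}$ with $\langle\sigma_1,\xi\rangle=s/2$.

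Write $t_0=\lambda t_1+(1-\lambda)t_2$ with $\lambda\in[0,1]$. Put $w_i=(1,t_i)\otimes\sigma_i\in\Gamma_M$ and $z_i=\langle\sigma_i,\eta\rangle$, and define
$$W(\eta)=4\big(\lambda z_0z_2\,w_1+(1-\lambda)z_0z_1\,w_2-z_1z_2\,w_0\big).$$
With $g^t=g_1+tg_2$ we have $w_i(Dg)=\partial_{\sigma_i}g^{t_i}$, so
$$W(D)Dg=4\,\partial_{\sigma_0}\partial_{\sigma_1}\partial_{\sigma_2}\big(\lambda g^{t_1}+(1-\lambda)g^{t_2}-g^{t_0}\big)=0.$$
Moreover $W(\xi)(M)=4(s^2/2-s^2/4)=s^2$ and $|W(\eta)(N)|\le8\|\eta\|_M^2|N|_M$. This proves (A2). $\square$

Let $p(n)$ be the exponent of Theorem 3.3 for $d=2n$ and $\kappa=8$. For a closed convex cone $Z$ of matrices and a locally integrable $f$, we write $Df\in Z$ if the derivatives of the standard mollifications $f_\delta$ take values in $Z$.

**Theorem 4.2.** *Let $m\ge2$, and let $Z$ be a closed pointed convex cone of $m\times n$ matrices. Suppose that the first two rows of each nonzero element of $Z$ are linearly independent. If $f\in L^1_{loc}(U;\mathbb R^m)$ and $Df\in Z$, then $f\in W^{1,p}_{loc}(U;\mathbb R^m)$ with $p=p(n)$. Moreover,*
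$$[|Df|^p]_{P}^{1/p}\le C(Z)\,[|Df|]_{2P}$$
*for every closed ball $P$ with $2P\subseteq U$.*

*Proof.* We may assume that $Z$ contains some $N_0\ne0$. Let $\pi N$ consist of the first two rows of $N$. Since $Z$ is pointed, the convex hull of its unit elements is a compact subset of $Z\setminus\{0\}$. By separation there is $c>0$ such that each unit $v\in\mathbb R^2$ admits a unit $\sigma$ with $\langle v,\pi N\sigma\rangle\ge2c|N|$ on $Z$. Put
$$\mathcal R=\{v\otimes\sigma:\langle v,\pi N\sigma\rangle\ge c|v||\sigma||N|\text{ for all }N\in Z\}.$$
This closed cone satisfies i) of Lemma 4.1. It spans the dual space, because it contains $v\otimes\sigma$ for an open set of pairs $(v,\sigma)$. Evaluation at $\pi N_0$ is bounded below by $c|N_0|$ on its unit elements, so its convex hull is closed and pointed. Thus ii) holds as well.

The matrices $\pi N/|N|$, $N\in Z\setminus\{0\}$, form a compact subset of $K$. Consequently $\varphi(\pi N)$ is comparable to $|N|$, and by (A1) the quantity $\Delta(h_B,\|\cdot\|_{\pi N})$ is bounded, with constants depending on $Z$.

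Let $g(x)=f_\delta(x)+\delta N_0x$. Then $Dg\in Z\setminus\{0\}$. Lemma 4.1 and Theorem 3.3, applied to $\pi Dg$, give
$$[|Dg|^p]_P^{1/p}\le C(Z)\,[|Dg|]_{2P}.$$
There is a linear functional $\ell$ with $\ell(N)\ge|N|$ on $Z$. Integrating $\ell(Dg)$ by parts against a fixed cutoff function shows that the right side stays bounded as $\delta\to0$. Hence $f\in W^{1,p}_{loc}$, and the inequality passes to the limit. $\square$

We come to the main theorem.

**Theorem 4.3.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, with $m\ge2$. Assume that*

i) *$f$ has an approximate Jacobian map $\partial f$ that is upper semicontinuous at $a$;*

ii) *the first two rows of every matrix in $\widehat{\partial f(a)}$ are linearly independent.*

*Then $f$ is of class $W^{1,p(n)}$ on a neighborhood of $a$. In particular, this holds under the hypotheses of the convex interior mapping theorem [10, Theorem 3.3] whenever $m\ge2$.*

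*Proof.* Let $S$ be the unit circle of $\mathbb R^2\times\{0\}\subseteq\mathbb R^m$. By Lemma 2.1 and compactness of $S$, there are $c>0$, an open ball $U$ about $a$ and unit vectors $\sigma(v)$, $v\in S$, with the following property: $\langle v',f\rangle$ is nondecreasing along $\sigma'$ in $U$ whenever $|v'-v|\le c$ and $|\sigma'-\sigma(v)|\le c$. Every value $N$ of the derivative of a mollification of $f|_U$ therefore satisfies $\langle v',N\sigma'\rangle\ge0$ for these pairs.

Choose unit vectors $y,z$ with $\langle y,Nz\rangle=-|N|$. Adding the inequalities for $(v+cy,\sigma(v)+cz)$ and $(v-cy,\sigma(v)-cz)$, we see that $N$ belongs to
$$Z=\{N:\langle v,N\sigma(v)\rangle\ge c^2|N|\text{ for all }v\in S\}.$$
This cone satisfies the hypotheses of Theorem 4.2. The last assertion holds because a matrix that is surjective on a convex set in the sense of [10] has a range with nonempty interior. $\square$

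The exponent must depend on $n$, and it cannot be taken equal to $m$. We show this with a staircase laminate of the kind used in [4].

**Example 4.4.** *Let $s_k=\sin(k\pi/n)$ and*
$$\gamma_n=\sum_{k=0}^{n-1}\frac{s_k}{\max(s_k,s_{k+1})}.$$
*For every $q>n/\gamma_n$ there is a continuous $f:\mathbb R^n\to\mathbb R^2$ which satisfies the hypotheses of Theorem 4.3 at $0$ and is not of class $W^{1,q}$ near $0$. Here $3/\gamma_3=3/2$, and $n/\gamma_n\to1$ as $n\to\infty$.*

The last statement follows from $\gamma_3=2$ and $n\ge\gamma_n\ge\sum_{k<n}k/(k+1)$.

For the construction let $v_j=(\cos(j\pi/n),\sin(j\pi/n))$. As coordinates of a matrix with columns $N_1,\dots,N_n$ we use the $2n$ numbers $\langle v_j,N_j\rangle$ and $\langle v_{j+1},N_j\rangle$. A matrix with positive coordinates is surjective, since every vector of $\mathbb R^2$ is, up to sign, a nonnegative combination of some pair $v_j,v_{j+1}$.

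Let $M$ have all coordinates equal to $1$. For $1\le i\le n$, let the $j$-th column of $H_i$ have the coordinates $(s_k,s_{k+1})/\max(s_k,s_{k+1})$, where $k\equiv j-i \pmod n$ and $0\le k<n$. All columns of $H_i$ are orthogonal to $v_i$, so $H_i$ has rank one. Since $s_{n-k}=s_k$, we have $\sum_iH_i=\gamma_nM$.

Choose $\tau\in(0,1)$ and $s>0$ with $(1+s\gamma_n)^q>(1+s/\tau)^n$. Put $A_i=M+s(H_1+\dots+H_i)$, with $A_0=M$. The rank-one splittings
$$A_{i-1}=\frac\tau{\tau+s}A_i+\frac s{\tau+s}(A_{i-1}-\tau H_i),\qquad i=1,\dots,n,$$
carry the mass $(1+s/\tau)^{-n}$ from $M$ to $A_n=(1+s\gamma_n)M$. Repeating them at the multiples of $M$ produces laminates of finite order with barycenter $M$ and unbounded $q$-th moments. For small $c>0$, all their atoms lie in the interior of the closed convex set
$$J=\{N:\text{all coordinates of }N\text{ and all their ratios are at least }c\}.$$

By [13, Lemma 3.2], a laminate of finite order with barycenter $M$ is realized on any ball by Lipschitz maps that equal $Mx$ on the boundary and are arbitrarily close to $Mx$ uniformly. Their gradients lie arbitrarily close to the atoms almost everywhere, in the prescribed proportions. Insert such maps, with gradients in $J$, into disjoint balls $B_l$ converging to $0$, so that $|f-Mx|\le1/l$ on $B_l$ and $\int_{B_l}|Df|^q\ge1$. Put $f(x)=Mx$ elsewhere.

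Then $f$ is not of class $W^{1,q}$ near $0$. It is a uniform limit of Lipschitz maps with gradients in $J$, so $f(y)-f(x)$ lies in the closure of $J(y-x)$. Thus $\partial f\equiv J$ is an approximate Jacobian map. All matrices of $\widehat J$ have positive coordinates, so they are surjective.

## 5. Feasible Sets & Partial Approximate Jacobians

We now apply Theorem 3.3 to functions that are monotone in separate variables. No bound on the ratios of their partial derivatives is required.

**Lemma 5.1.** *For each $k\ge2$ there are $p_k>1$ and $C_k$ with the following property. Let $h_1,\dots,h_k$ be measurable functions on $3B\subseteq\mathbb R^k$ with $|h_i|\le1$, and let $\psi\ge0$ be locally integrable. Write $\partial_{k+1}=-\partial_1$. If, in the sense of distributions,*
$$\partial_ih_i\ge\psi,\qquad\partial_{i+1}h_i\ge\psi\qquad(i=1,\dots,k),$$
*then $\int_B\psi^{p_k}\le C_k$.*

*Proof.* By mollification and Fatou's lemma we may assume that all functions are smooth near $2B$. Add $x_i+x_{i+1}$ to $h_i$, where $x_{k+1}=-x_1$. Then the $2k$ coordinates of $u=(\partial_ih_i,\partial_{i+1}h_i)_{i\le k}$ are at least $1+\psi$. By the divergence theorem, their means over $2B$ lie between $1$ and a constant depending on $k$.

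Let $\Gamma$ be the nonnegative orthant of $\mathbb R^{2k}$. Then $\varphi$ is a constant multiple of the geometric mean. For $M=(m_i,m_i')_{i\le k}\in K$ define
$$q=\Big(\prod_i\frac{m_i}{m_i'}\Big)^{1/k},\qquad r_1=1,\qquad r_{i+1}=\frac{r_im_i}{q\,m_i'},$$
so that $r_{k+1}=r_1$. Put $\eta_{k+1}=-\eta_1$, $\zeta_i=r_i\eta_i$ and $\|\eta\|_M=|(\zeta_1,\dots,\zeta_k)|$. Passing from $M$ to $N$ changes each ratio $r_{i+1}/r_i$ by a factor of at most $(|N|_M/\mu_M(N))^2$. So (A1) holds with the exponent $2k$.

For $N=(n_i,n_i')_{i\le k}$ let
$$W_i(\eta)(N)=\frac1{1+q}\Big(q\,\zeta_{i+1}\frac{n_i}{m_i}-\zeta_i\frac{n_i'}{m_i'}\Big).$$
This is a constant multiple of $\eta_{i+1}n_i-\eta_in_i'$, so $W_i(D)u=0$. Also $|W_i(\eta)(N)|\le\|\eta\|_M|N|_M$.

The map $(\zeta_i)\mapsto(\zeta_{i+1})$ is orthogonal and its eigenvalues satisfy $z^k=-1$. For these eigenvalues,
$$|qz-1|\ge(1+q)\sin\frac\pi{2k}\ge\frac{1+q}k.$$
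Hence $\sum_iW_i(\eta)(M)^2\ge\|\eta\|_M^2/k^2$. The polynomial
$$W(\eta)=k^2\sum_iW_i(\eta)(M)\,W_i(\eta)$$
therefore verifies (A2) with $\kappa=k^3$. Thus $u$ is $k^3$-elliptic. Since $e(B)$ and $\varphi(M_B)$ are bounded in terms of $k$, Theorem 3.3 gives the result. $\square$

For one constraint that increases at a positive rate in some direction, the points feasible within $\delta$ have volume $O(\delta)$. The next theorem shows that a second constraint improves this by a fixed power. Its hypothesis is the coordinatewise form of the one in [10, Theorem 4.3].

**Theorem 5.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, with $m\ge2$. Assume that*

i) *for $j=1,\dots,n$, the map $\partial_jf$ is a partial approximate Jacobian map with respect to $x_j$ and is upper semicontinuous at $a$;*

ii) *every matrix whose $j$-th column lies in $\widehat{\partial_jf(a)}$ for each $j$ is surjective.*

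*Let $p=\min(p_2,\dots,p_n)>1$. Then there are a neighborhood $U$ of $a$ and a constant $C$ such that*
$$|\{x\in U:|f(x)-y|<\delta\}|\le C\delta^p\qquad(y\in\mathbb R^m,\ 0<\delta\le1).$$
*If $f$ is also Lipschitz near $a$, then every level set has upper Minkowski dimension at most $n-p$ near $a$.*

*Proof.* Let $S$ be the unit circle of $\mathbb R^2\times\{0\}$. By ii), for each $v\in S$ there is $j$ such that $\langle v,\cdot\rangle$ has no zero on $\widehat{\partial_jf(a)}$. Lemma 2.1 and compactness give $c>0$, a neighborhood of $a$, and a finite cover of $S$ by open arcs, each labelled by a vector $\pm e_j$. For $v$ in an arc, $\langle v,f\rangle$ increases at rate $c$ along its label in this neighborhood. We add the opposite arcs with the opposite labels.

Call two labels adjacent if they belong to intersecting arcs. Moving along a half circle gives a chain of adjacent labels $\sigma_1,\dots,\sigma_{k+1}$ with $\sigma_{k+1}=-\sigma_1$. Take a shortest such chain. Then $\sigma_1,\dots,\sigma_k$ lie on different axes. Moreover $k\ge2$, since opposite labels cannot be adjacent.

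Choose $v_i\in S$ such that $\langle v_i,f\rangle$ increases at rate $c$ along both $\sigma_i$ and $\sigma_{i+1}$. Let $h_i$ be $\langle v_i,f-y\rangle/\delta$ truncated to $[-1,1]$. Its distributional derivatives along $\sigma_i$ and $\sigma_{i+1}$ are at least $(c/\delta)1_{\{|f-y|<\delta\}}$, on every plane parallel to $\sigma_1,\dots,\sigma_k$. After a fixed rescaling, Lemma 5.1 applies on these planes, and Fubini's theorem gives the volume estimate.

If $f$ is Lipschitz, the estimate bounds the volume of the $\delta$-neighborhood of a level set near $a$ by $C'\delta^p$. This is the last assertion. $\square$

Following [7], a set of integer triples is *2-comparable* if, of any two distinct members, one is strictly smaller than the other in at least two coordinates.

**Corollary 5.3.** *There are absolute constants $\epsilon>0$ and $C$ such that every 2-comparable set $X\subseteq\{1,\dots,N\}^3$ has at most $CN^{2-\epsilon}$ elements.*

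*Proof.* Let $\{i,j,l\}=\{1,2,3\}$, and for $t\in\mathbb Z$ let $X_t=\{a\in X:a_l=t\}$. The points of $X_t$ can be listed so that their $i$-th and $j$-th coordinates both increase strictly. Let $\alpha_t(s)$ be the length of
$$(-\infty,s)\cap\bigcup_{a\in X_t}\big(a_i-\tfrac12,a_i+\tfrac12\big),$$
and define $\beta_t$ in the same way with $a_j$. On the slab $|x_l-t|<\frac12$, let $h_{ij}(x)$ be $\alpha_t(x_i)-\beta_t(x_j)$ truncated to $[-1,1]$.

The function $h_{ij}$ is nondecreasing in $x_i$ and nonincreasing in $x_j$. On the open unit cube centered at $a\in X$ it equals $(x_i-a_i)-(x_j-a_j)$. Thus $\partial_ih_{ij}\ge1_Y$ and $-\partial_jh_{ij}\ge1_Y$, where $Y$ is the union of these cubes.

Use the axes $e_1,-e_2,e_3$ and shrink space by the factor $3N$, so that $Y$ lies in $B$. The functions $h_{12},h_{32},h_{31}$ then satisfy Lemma 5.1 with $k=3$ and $\psi=3N$ on the image of $Y$. Hence $(3N)^{p_3-3}\,\#X\le C_3$, and we take $\epsilon=p_3-1$. $\square$

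## 6. The Scope of the Lagrange Multiplier Rule

Consider the problem of minimizing $f(x)$ subject to $g(x)\le0$ and $h(x)=0$, where $h=(h_1,\dots,h_q)$ and $F=(f,g,h)$ is continuous on $\mathbb R^n$. Let $\partial F$ be an approximate Jacobian map that is upper semicontinuous at $\bar x$. By [10, Theorem 5.1], if $\bar x$ is a local solution, there is a nonzero vector $(\alpha,\beta,\gamma)$ with
$$\alpha\ge0,\qquad\beta\ge0,\qquad\beta_ig_i(\bar x)=0,\qquad0\in(\alpha,\beta,\gamma)\,\widehat{\partial F(\bar x)}.\tag{6.1}$$

**Corollary 6.1.** *Let $q\ge2$, and suppose that $F$ is not of class $W^{1,p(n)}$ on any neighborhood of $\bar x$. Then, for every approximate Jacobian map $\partial F$ that is upper semicontinuous at $\bar x$, condition (6.1) holds with $\alpha=0$, $\beta=0$ and some $\gamma\ne0$, whether or not $\bar x$ is a solution.*

*Proof.* List $h_1,h_2$ as the first two components of $F$. By Theorem 4.3, the corresponding rows of some matrix in $\widehat{\partial F(\bar x)}$ are linearly dependent. The coefficients of this dependence give $\gamma$. $\square$

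Thus, with two or more equality constraints, the rule can exclude a point only if all the data are of class $W^{1,p(n)}$ near it.
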